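# The Exact Local Learning Coefficient of Fourier Solutions in Quadratic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Singular learning theory ranks the zero-loss basins of a network by their local learning coefficient (LLC). Cullen, Estan-Ruiz, Danait and Li computed the LLC of shallow quadratic networks at generic parameters, and obtained the reference value $K(3p-1)/2$ for addition modulo $p$ at width $K$. The Fourier solutions associated with grokking are not generic: the rank of their Jacobian does not grow with $K$. We prove that almost every Fourier solution has LLC exactly
$$\frac{K(3p-8)}{4}+2p(p-1),$$
provided each frequency is carried by between $80$ and $p/3500$ neurons. This covers widths from order $p$ to order $p^2$. When $K\gg p$ the value is asymptotically half the generic one. For phase-aligned solutions we prove the same formula up to an additive error below $p^2/2$. The proof separates the frequencies by a degeneration and then uses the stability of a quiver representation.

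## 1 Introduction

A network that groks modular addition first fits its training set and only much later predicts the rest of the table. In quadratic networks the late solution has a recognisable form, in which each neuron carries a single Fourier frequency [8–11]. To decide whether this solution is statistically preferred to its competitors, one needs the volume of nearly optimal parameters around it. The exponent of that volume is the LLC [2, 3].

Cullen et al. [1, Theorem 4.1] show that at a generic parameter the LLC of a quadratic network is half the dimension of a secant variety. With $d$ inputs, $p$ outputs and width $K$, and assuming non-defectivity, this gives
$$\lambda=\tfrac12\min\{K(d+p-1),\ pd(d+1)/2\}.\tag{1}$$
Their late-stage prediction $K(3p-1)/2$ for modular addition assumes that the trained solution is generic. Their Remark 4.3 leaves open the case of distinct non-zero neurons that satisfy special algebraic relations.

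Fourier solutions belong to this open case. At large width, most directions around them change the output only to second order. The LLC then depends on the singularities of a large system of quadrics, which a rank computation cannot determine.

**Contributions.**

- In Section 4 we extend the generic formula by a second-order term and determine the LLC of Fourier solutions exactly. The main work is the lower bound.
- In Section 5 we compare Fourier solutions with other interpolants. We also show that, in sufficiently wide quadratic networks, the second value in (1) is the smallest LLC for every target.

## 2 Background

### 2.1 The Local Learning Coefficient

Let $\mathcal L=\sum r_i^2$, where the residuals $r_i$ are real analytic and vanish at $\theta^*$. The LLC is the number $\lambda$ for which $\operatorname{vol}\{\mathcal L\le\varepsilon\}=\varepsilon^{\lambda+o(1)}$ in a small neighbourhood of $\theta^*$.

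The log canonical threshold $\operatorname{lct}\mathfrak a$ of the ideal $\mathfrak a=(r_i)$ is the supremum of those $c$ for which $(\sum|r_i|^2)^{-c}$ is integrable on a *complex* neighbourhood of $\theta^*$. We use the following standard facts; see [12] for the first and [13, 14] for the others.

- **(L1)** $2\lambda\ge\operatorname{lct}\mathfrak a$.
- **(L2)** The threshold is at most the number of generators. It does not increase when generators are discarded or restricted to a linear subspace.
- **(L3)** $\operatorname{lct}(\mathfrak a+\mathfrak b)\le\operatorname{lct}\mathfrak a+\operatorname{lct}\mathfrak b$, with equality for ideals in disjoint variables.
- **(L4)** The threshold is lower semicontinuous in holomorphic families of generators. In particular, it does not increase when each generator is replaced by its lowest-degree part. For polynomials, the same holds for the highest-weight part, under any weights on the variables.

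### 2.2 Related work

**Fourier solutions.** Gromov [8] described single-frequency networks with aligned phases, and Morwani et al. [9] derived this form from margin maximisation. Tian [10] constructed exact minimisers of the centred squared loss, using the Fourier expansion of the loss that we also use. He et al. [11] study how training produces such features.

**Learning coefficients of polynomial networks.** Graziani [4] obtains the generic value wherever the Jacobian has maximal rank. Following Lin [5], he also proves $\lambda\le(P+\rho)/4$ at a point of rank $\rho$, where $P$ counts parameters modulo symmetries. Our upper bound refines that argument. Kurumadani [6] gives upper bounds for three-layer networks with redundant units; for non-linear polynomial activations they concern the zero target. Yoshida and Watanabe [7] give upper bounds for tensor decomposition. None of these results determines the LLC of a Fourier solution.

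**Methods.** Aizenbud and Avni [15] and Glazer and Hendel [16] control singularities by choosing weights that split a polynomial system into independent pieces. We follow this idea in Appendices E and F. Our stability condition is a self-dual variant of King's [17]. The matrix integral in Appendix D is the one behind Krishnapur's spherical ensemble [18].

## 3 Problem Set-up

### 3.1 Task and architecture

Let $p\ge5$ be prime. As in [1], the network is
$$f_\theta(a,b)=\sum_{j=1}^K v_j\,\big(w_j^\top[e_a;e_b]\big)^2,\qquad w_j\in\mathbb R^{2p},\quad v_j\in\mathbb R^p,$$
and the target is $e_{a+b}$. The loss $\mathcal L$ is the squared error over all $p^2$ inputs, after subtracting from the residual its mean over the inputs.

With $\zeta=e^{2\pi\mathrm i/p}$, write
$$w_j^\top[e_a;e_b]=s_j+\sum_{x\ne0}u_{1j}(x)\zeta^{xa}+\sum_{y\ne0}u_{2j}(y)\zeta^{yb},\qquad v_j(c)=\sum_z u_{3j}(z)\zeta^{zc}.$$
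One further coordinate of $w_j$ has no effect on the output. We call the first index of $u_{ij}$ its *mode*. For $x\in\mathbb Z_p$, let $|x|\in\{0,\dots,(p-1)/2\}$ represent $\pm x$.

### 3.2 Fourier solutions

Neuron $j$ has *frequency* $k\ge1$ if $s_j=0$ and $u_{1j},u_{2j},u_{3j}$ are supported on $\pm k$. It is then described by
$$\omega=(\omega_1^\pm,\omega_2^\pm,\omega_3^\pm)=(\alpha^\pm,\beta^\pm,\gamma^\pm)\in\mathbb C^6,\qquad \omega_i^\pm=u_{ij}(\pm k).$$
A *Fourier solution* is a zero of $\mathcal L$ in which every neuron has a frequency. The $m_k$ neurons of frequency $k$ form a *block*.

On a block of size $m$, we identify a polynomial in $\omega$ with its vector of values in $\mathbb C^m$. Vectors are multiplied coordinatewise, and $\perp$ refers to the bilinear form $\langle e,e'\rangle=\sum_je_je'_j$. By Appendix B, the loss vanishes exactly when every block satisfies, for all signs $\sigma,\tau,\upsilon$,
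$$\langle\alpha^\sigma\beta^\tau,\gamma^\upsilon\rangle=\tfrac1{2p}\mathbf 1[\sigma=\tau=-\upsilon],\qquad
\langle(\alpha^\sigma)^2,\gamma^\upsilon\rangle=\langle(\beta^\tau)^2,\gamma^\upsilon\rangle=0.\tag{2}$$
Letting all signs vary, define the four-dimensional spaces
$$N_1^0=\operatorname{span}\{\beta^\tau\gamma^\upsilon\},\qquad N_2^0=\operatorname{span}\{\alpha^\sigma\gamma^\upsilon\},\qquad N_3^0=\operatorname{span}\{\alpha^\sigma\beta^\tau\},$$
and the eight-dimensional spaces
$$\hat N_1=\hat N_2=N_1^0+N_2^0,\qquad \hat N_3=N_3^0+\operatorname{span}\{(\alpha^\sigma)^2,(\beta^\tau)^2\}.$$
A block is *non-degenerate* if each $\hat N_i$ evaluates injectively into $\mathbb C^m$.

Let $\mathcal F_m$ be the set of complex solutions of (2) on which $\hat N_3$ evaluates injectively. This is a condition on $(\alpha,\beta)$ alone, and (2) is linear in $\gamma$. Hence $\mathcal F_m$ is an affine bundle over a Zariski open subset of $\mathbb C^{4m}$, and is smooth and irreducible. Its real points, given by $\omega_i^-=\overline{\omega_i^+}$, form a manifold in which every proper subvariety has measure zero. *Almost every Fourier solution* refers to the product of these manifolds over the blocks.

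A neuron is *aligned* if, after the rescaling $(w,v)\mapsto(sw,s^{-2}v)$, it has the form
$$\alpha^\pm=X^{\pm1},\qquad\beta^\pm=Y^{\pm1},\qquad\gamma^\pm=t(XY)^{\pm1}.$$
This includes the neurons of [8, 9]. For aligned blocks, (2) reads
$$\sum_jt_j=\tfrac1{2p},\qquad\sum_jt_j\,\chi(X_j,Y_j)^{\pm1}=0\quad\text{for }\chi=X^2,\,Y^2,\,X^2Y^2,\,X/Y,\,X^3Y,\,XY^3.\tag{3}$$
The solutions on which these thirteen characters are independent form a smooth irreducible affine bundle $\mathcal G_m$. Its real points have $|X_j|=|Y_j|=1$ and $t_j\in\mathbb R$. *Almost every aligned solution* refers to these real points.

## 4 The LLC at Non-generic Solutions

We begin with a second-order extension of the generic formula.

**Proposition 4.1.** *Let $(\xi,u)$ be analytic coordinates centred at a zero of $\mathcal L$. Suppose the residuals split into three families such that:*

- *the members of $\mathsf R_0$ have independent differentials in $\xi$;*
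- *the members of $\mathsf R_1$ vanish on $\{u=0\}$ and have independent differentials;*
- *the members of $\mathsf R_2$ vanish to second order on $\{u=0\}$.*

*Put $\rho=|\mathsf R_0|+|\mathsf R_1|$ and $H=\dim u-|\mathsf R_1|$. Let $\mathfrak q\subset\mathbb C[u]$ be generated by the linear parts of $\mathsf R_1$ and the quadratic parts of $\mathsf R_2$. Then*
$$\frac{|\mathsf R_0|+\operatorname{lct}\mathfrak q}{2}\ \le\ \lambda\ \le\ \frac\rho2+\frac H4 .$$

Here $\rho$ is the rank of the Jacobian. At a generic parameter, the constant rank theorem reduces the residual ideal to $\mathsf R_0$, with no $u$. This recovers [1, Theorem 4.1]. Our main result is that the two bounds also meet at Fourier solutions, where $H$ is large. Set
$$\Lambda=\frac{K(3p-8)}4+2p(p-1).$$

**Theorem 4.2 (LLC of Fourier solutions).** *Fix block sizes $m_k$ with sum $K$.*

1. *At every Fourier solution with non-degenerate blocks, the Jacobian has rank $(p-1)(8p-12)$ and $\lambda\le\Lambda$.*
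2. *If $80\le m_k\le p/3500$ for all $k$, then $\lambda=\Lambda$ at almost every Fourier solution.*
3. *For the same block sizes, almost every aligned solution satisfies $\Lambda-\tfrac12(p-1)(p-4)\le\lambda\le\Lambda$.*

*Proof.* See Appendices A–E. ∎

**Remark 4.3.** The neurons in part 2 are distinct and non-zero, so the effective width of [1] equals $K$. Nevertheless each neuron contributes $(3p-8)/4$, against the generic $(3p-1)/2$. The rank alone gives only $\lambda\ge(p-1)(4p-6)$, which is independent of $K$. The upper bound of [4, 5], applied with our rank and $P=K(3p-2)$, exceeds the true value by $\frac32K-3(p-1)$.

## 5 Consequences for Basin Selection

Let $\lambda_n$ denote the LLC of the centred loss on a training set of $n$ distinct pairs. An *interpolant* is a zero of that loss. It is *regular* if the Jacobian of the centred training residual has full rank $p(n-1)$.

**Corollary 5.1.** *For every $p\ge5$ and every training set, a Fourier solution with non-degenerate blocks has smaller $\lambda_n$ than any interpolant whose Jacobian has rank above $2\Lambda$. If $n\ge\frac32K+4p$, this includes every regular interpolant.*

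*Proof.* The training loss is at most a constant times $\mathcal L$, so the Fourier solution has $\lambda_n\le\Lambda$. An interpolant of rank $r$ has $\lambda_n\ge r/2$. Finally, $n\ge\frac32K+4p$ implies $p(n-1)>2\Lambda$. ∎

The generic value cannot give this ordering. A regular interpolant requires $p(n-1)\le K(3p-2)$, so its LLC $p(n-1)/2$ is always *below* $K(3p-1)/2$.

At much larger widths no such preference survives. Consider any architecture $(d,p,K)$, and let $\Phi(\theta)=\sum_jv_j\otimes w_jw_j^\top$. Take $\mathcal L=\|\Pi(\Phi(\theta)-T)\|^2$, where $T\in\mathbb R^p\otimes\operatorname{Sym}^2\mathbb R^d$ and $\Pi\neq0$ is linear. This covers realisable population and training losses, centred or not.

**Proposition 5.2.** *If $K\ge4d(4d+p)$, then for every $T$ and $\Pi$, every zero of $\mathcal L$ has $\lambda\ge\frac12\operatorname{rank}\Pi$. Equality holds at each zero where the $w_jw_j^\top$ span $\operatorname{Sym}^2\mathbb R^d$, and such zeros exist.*

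*Proof.* See Appendix F. ∎

For injective $\Pi$, the smallest LLC is therefore $pd(d+1)/4$ for every target, generic or not. It is attained by fitting the output layer on random features.

## 6 Conclusion

We determined the LLC of quadratic networks at the single-frequency solutions of modular addition. The algebraic relations between their neurons asymptotically halve the cost of each neuron. This reduction permits a basin ordering that the generic formula excludes.

**Limitations.** We have not optimised the constants. Parts 2 and 3 of Theorem 4.2 require $p\ge280000$, so at experimental sizes only part 1 applies. For aligned solutions an additive gap remains, and for training losses we bound the LLC of Fourier solutions only from above. Corollary 5.1 does not assert that regular interpolants exist for a given training set. We make no claim about optimisation dynamics.

## Appendix A. Proof of Proposition 4.1

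**Upper bound.** Choose $H$ linear forms $y$ in $u$ that complete the linear parts of $\mathsf R_1$ to a basis. Then $(\mathsf R_0,\mathsf R_1,y)$ is part of a coordinate system. Moreover $(\mathsf R_1,y)=G(\xi,u)u$ with $G(0)$ invertible, so $|u|\le C(|\mathsf R_1|+|y|)$. Hence
$$\mathcal L\le C\big(|\mathsf R_0|^2+|\mathsf R_1|^2+|y|^4\big),$$
and $\operatorname{vol}\{\mathcal L\le\varepsilon\}\ge c\,\varepsilon^{\rho/2+H/4}$.

**Lower bound.** Discard the members of $\mathsf R_2$ with zero quadratic part, and pass to lowest-degree parts by (L4). The linear parts of $\mathsf R_0$ can be taken as coordinates independent of $u$. Now apply (L3) and (L1). ∎

## Appendix B. The Residuals at a Fourier Solution

Put $u_{1j}(0)=u_{2j}(0)=s_j$. By Parseval's identity, $\mathcal L$ is a positive combination of the squared moduli of
$$I_{xyz}=\sum_ju_{1j}(x)u_{2j}(y)u_{3j}(z)-\tfrac1{2p}\mathbf 1[x=y=-z],$$
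$$A_{xz}=\sum_ju_{3j}(z)\sum_{x'}u_{1j}(x')u_{1j}(x-x'),\qquad B_{yz}=\sum_ju_{3j}(z)\sum_{y'}u_{2j}(y')u_{2j}(y-y'),$$
where $x,y\ne0$ and $z$ is arbitrary. Substituting single-frequency neurons gives (2).

Fix a Fourier solution with non-degenerate blocks. A *row* of block $k$ and mode $i$ is a vector
$$u_i^k(x)=(u_{ij}(x))_{j\in\text{block }k}\in\mathbb C^{m_k},$$
where $|x|\ne k$, and $x\ne0$ unless $i=3$. Each block has $3p-8$ rows. Let $u$ consist of all rows, and let $\xi$ consist of the deviations of the remaining coordinates from the solution. The families below are closed under conjugation, so passing to real and imaginary parts is an invertible linear change.

**The family $\mathsf R_0$.** Take the $I_{xyz}$ with $|x|=|y|=|z|$, and the $A_{xz},B_{xz}$ with $x\in\{\pm z,\pm2z\}$. There are $24$ per block, so $|\mathsf R_0|=12(p-1)$. At $u=0$ they are the sixteen equations (2) and the eight functions $2\langle s,\alpha^\sigma\gamma^\upsilon\rangle$, $2\langle s,\beta^\tau\gamma^\upsilon\rangle$. By non-degeneracy, their differentials in $(\gamma,s)$ are independent.

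**The family $\mathsf R_1$.** Take the $I_{xyz}$ with exactly two of $|x|,|y|,|z|$ equal, and all remaining $A_{xz},B_{yz}$. These vanish at $u=0$, and
$$|\mathsf R_1|=2(p-1)(3p-8)+2(p-1)(p-4)=(p-1)(8p-24).$$
Call $\langle e,\nu\rangle$ an *elementary form* if $e$ is a row of mode $i$ and $\nu$ is a monomial of $\hat N_i$. By non-degeneracy, the elementary forms are linearly independent.

The linear parts of these $I_{xyz}$ are exactly the elementary forms with $\nu\in N_i^0$. For $x=2\sigma k'$ and $z=\upsilon k$, the linear part of $A_{xz}$ is
$$\langle u_3^{k'}(z),(\alpha^\sigma)^2\rangle+2\langle u_1^k(x-k),\alpha^+\gamma^\upsilon\rangle+2\langle u_1^k(x+k),\alpha^-\gamma^\upsilon\rangle,\tag{4}$$
where the last two terms are absent if $z=0$. The formula for $B_{yz}$ is analogous. No elementary form occurs in two of the linear parts, so these are independent.

**The family $\mathsf R_2$.** The remaining residuals are the $I_{xyz}$ with $|x|,|y|,|z|$ distinct. Each of their monomials has at least two factors from $u$. If $x=\sigma|x|$, $y=\tau|y|$ and $z=\upsilon|z|$, the quadratic part is
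$$\langle u_2^{|x|}(y),\alpha^\sigma u_3^{|x|}(z)\rangle+\langle u_1^{|y|}(x),\beta^\tau u_3^{|y|}(z)\rangle+\langle u_1^{|z|}(x),\gamma^\upsilon u_2^{|z|}(y)\rangle,\tag{5}$$
where the last term is absent if $z=0$.

Thus $\rho=(p-1)(8p-12)$ and $H=K(3p-8)-(p-1)(8p-24)$, so that $\rho/2+H/4=\Lambda$. This proves Theorem 4.2(1). ∎

## Appendix C. Stability of a Generic Block

Throughout, $\{i,l,h\}=\{1,2,3\}$, and $\delta_j$ is the $j$-th standard basis vector.

### C.1 Definitions and statement

A *representation* $E$ consists of sources $E_1,E_2,E_3$, sinks $E_{1^*},E_{2^*},E_{3^*}$, and two linear maps $E_i\to E_{l^*}$, labelled $\pm$, for each $i\ne l$. Put
$$g(E)=\sum_i(\dim E_{i^*}-\dim E_i).$$
This is additive in exact sequences. The representations with $g=0$ whose subrepresentations all have $g\ge0$ form an abelian category of finite length. Its simple objects are those in which every non-zero proper subrepresentation has $g>0$ [17].

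For $\omega\in\mathbb C^6$, let $F_\omega$ have $\mathbb C$ at every vertex, with the maps $i\to l^*$ given by $\omega_h^\pm$. Call $\omega$ *proper* if each pair $\omega_h$ is non-zero. In that case one source generates two sinks and two sources generate all three, so $F_\omega$ is simple. Its isomorphism class determines the point $[\omega]\in(\mathbb P^1)^3$.

A block is *separated* if its neurons are proper and, for each $h$, their points $[\omega_h]\in\mathbb P^1$ are distinct.

A *type* is a triple $N$ of spaces spanned by monomials, with $N_i^0\subseteq N_i\subseteq\hat N_i$. Suppose each $N_i$ evaluates injectively on a block. Define the representation $M$ by
$$M_i=N_i^\perp,\qquad M_{i^*}=\mathbb C^m/N_i=M_i^*,$$
with maps induced by multiplication by $\omega_h^\pm$. For a subrepresentation $E\subseteq M$, taking annihilators gives a subrepresentation $E^\perp$ with $g(E^\perp)=g(E)$. Call $E$ *isotropic* if $E\subseteq E^\perp$.

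The block is *stable for $N$* if the $N_i$ evaluate injectively and the following hold.

- **(S1)** Every non-zero isotropic $E\subseteq M$ has $g(E)\ge1$.
- **(S2)** For each $i$, no non-zero $e\in(N_i^0)^\perp$ has $\omega_h^\pm e\in N_l$ for both $l\ne i$ and both signs.

**Proposition C.1.** *Let $m\ge80$. A generic block in $\mathcal F_m$ is non-degenerate, separated and stable for every type. A generic block in $\mathcal G_m$ is non-degenerate, separated and stable for $N^0$.*

The idea is to add very small neurons. A destabilising subrepresentation survives only if it extends to the new neurons, and we show that it does not.

### C.2 Preliminary lemmas

Put $L_1=L_2=\operatorname{span}\{\alpha^\pm,\beta^\pm\}$ and $L_3=\operatorname{span}\{\gamma^\pm\}$.

**Lemma C.2.** *For $m\ge16$, a generic block in $\mathcal F_m$ is non-degenerate and separated, its neurons have no zero coordinate, and no non-zero element of $L_i$ is orthogonal to $N_i^0$. For $m\ge24$ it also satisfies (S2) for every type.*

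*Proof.* Any $m-8$ neurons can be prescribed freely, because the output coefficients of the other eight can be used to solve (2). This gives separation and non-zero coordinates. It also shows that any fixed space of polynomials of dimension at most $m-8$ generically evaluates injectively.

In particular, $\alpha^+\alpha^-$ and $\beta^+\beta^-$ are each independent of $\hat N_3$ for generic $(\alpha,\beta)$. Their pairings with $\gamma^\pm$ are then non-constant on the affine space of solutions $\gamma$, and so are generically non-zero.

Let $\phi\in L_1$ be orthogonal to $N_1^0$. By (2), pairing with $\beta^+\gamma^+$ and $\beta^-\gamma^-$ shows that its $\beta$-coefficients vanish. Pairing with $\beta^+\gamma^-$ and $\beta^-\gamma^+$ then shows that its $\alpha$-coefficients vanish. The case of $L_2$ is symmetric. For $L_3$, pair with $\alpha^+\beta^+$ and $\alpha^-\beta^-$.

For (S2), suppose $\omega_h^\pm e=\nu^\pm$ with $\nu^\pm\in\hat N_l$. Then $\omega_h^-\nu^+=\omega_h^+\nu^-$ on the block. The space $\omega_h^+\hat N_l+\omega_h^-\hat N_l$ has dimension at most $16$, so this is a polynomial identity. Hence $\nu^\pm=\omega_h^\pm\phi$, and comparing degrees in $(\alpha,\beta)$ and in $\gamma$ gives $\phi\in L_i$. Thus $e=\phi$ on the block, and $e=0$. ∎

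Let $\mu\le0$ be the minimum of $g$ over the subrepresentations of $M$, and call those attaining it *minimisers*. Since $g(E+E')+g(E\cap E')=g(E)+g(E')$, minimisers are closed under sums and intersections. The smallest one, $E^{\min}$, is isotropic, because $(E^{\min})^\perp$ is also a minimiser.

Suppose $E$ is a minimiser, $\omega$ is proper, and $\psi:E\to F_\omega$ is a non-zero morphism. Then $g(\operatorname{im}\psi)=\mu-g(\ker\psi)\le0$. Since $F_\omega$ is simple,
$$\psi\text{ is surjective and }\ker\psi\text{ is a minimiser.}\tag{6}$$
Call a proper $\omega$ *exceptional* if such $E$ and $\psi$ exist. By the Jordan–Hölder theorem for the lattice of minimisers, only finitely many points $[\omega]$ are exceptional.

For $E\subseteq M$, let $\tilde E$ be its preimage in the direct sum of the $F_\omega$ over the block. It has the same sources as $E$, and its sinks contain the $N_i$. Regarding $N$ as a representation supported on the sinks, we have an exact sequence
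$$0\to N\to\tilde E\to E\to0.$$
If the neurons are proper then $g(\tilde E)\ge0$, and hence $\mu\ge-24$.

Say that $E$ *extends to* $\omega$ if some morphism $\tilde E\to F_\omega$ restricts on $N$ to evaluation at $\omega$. This property passes to subrepresentations. Pushing out the sequence for $M$ along evaluation gives a class $o_\omega\in\operatorname{Ext}^1(M,F_\omega)$. Then $E$ extends to $\omega$ exactly when $o_\omega$ restricts to zero on $E$.

**Lemma C.3.** *Take a block with the properties in the first sentence of Lemma C.2. Let $E=E^{\min}$ if $\mu<0$, and let $E$ be a minimal non-zero minimiser if $\mu=0$. The set of $\omega$ to which $E$ extends is not Zariski dense.*

*Proof.* An extension is a solution of a linear system whose coefficients are polynomial in $\omega$. The homogeneous solutions form $\operatorname{Hom}(E,F_\omega)$. This space vanishes outside the improper and exceptional points, which form a set of codimension at least two.

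Suppose the system is solvable on a dense set. Then it is uniquely solvable outside that codimension-two set, and the solution is regular there by Cramer's rule. Hence it is polynomial in $\omega$, and solves the system for every $\omega$. Write $\phi(e)$ for the polynomial assigned to a source vector $e$.

Replacing $(\alpha,\beta,\gamma)$ by $(s\alpha,s\beta,t\gamma)$ multiplies a solution by $s,s,t$ on the sources and by $st,st,s^2$ on the sinks. By uniqueness, $\phi(e)\in L_i$ for $e\in E_i$.

Let $\omega(j)$ be the $j$-th neuron. The $j$-th coordinate projection is also an extension to $\omega(j)$. Therefore $e\mapsto e_j-\phi(e)(\omega(j))$ is the source part of a morphism $E\to F_{\omega(j)}$. By (6) and the minimality of $E$, this morphism is zero or an isomorphism. By separation, it is an isomorphism for at most one $j$.

If all these morphisms vanish, then $E_i\subseteq L_i\cap(N_i^0)^\perp=0$ for each $i$. Since $E\ne0$, this gives $g(E)>0$, a contradiction.

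Otherwise $E_3$ contains a non-zero vector $e=\phi(e)+c\,\delta_j$. It is orthogonal to $\alpha^+\beta^-$, and so is $\phi(e)\in L_3$ by (2). Hence $c=0$. Then $e\in L_3\cap(N_3^0)^\perp=0$, again a contradiction. ∎

**Lemma C.4.** *Take a block on which $N$ evaluates injectively, with representation $M$ and minimum $\mu$. Let $\omega^{(1)},\dots,\omega^{(\ell)}$ be proper and non-exceptional, with distinct classes $[\omega^{(r)}]$. For small $\eta>0$, form a larger block from $m$ neurons converging to the original ones and the neurons $\eta^2\omega^{(r)}$. Call its representation $M_\eta$.*

*Suppose that, along a sequence $\eta\to0$, there are non-zero isotropic $E_\eta\subseteq M_\eta$ with $g(E_\eta)\le\mu$. Then some non-zero minimiser of $M$ extends to every $\omega^{(r)}$.*

*Proof.* **Step 1.** Multiply the new source coordinates by $\eta$ and the new sink coordinates by $\eta^{-1}$. This preserves the pairing and identifies the new summands with $F'=\bigoplus_rF_{\omega^{(r)}}$. A quadratic polynomial $\nu\in N_i$ now has new coordinates $\eta^3\nu(\omega^{(r)})$.

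Along a subsequence, the spaces of $\tilde E_\eta$ converge in their Grassmannians. The limit is the preimage $\tilde E$ of a non-zero isotropic $E\subseteq M\oplus F'$ with $g(E)\le\mu$.

**Step 2.** We have $g(E)=g(E\cap F')+g(\operatorname{pr}_ME)$, and the two terms are at least $0$ and $\mu$. So $\operatorname{pr}_ME$ is a minimiser and $g(E\cap F')=0$. The summands of $F'$ are simple and pairwise non-isomorphic, so $E\cap F'$ is a sum of some of them. No summand is isotropic, so $E\cap F'=0$.

Thus $E$ is the graph of a morphism from a minimiser to $F'$. This morphism vanishes because no $\omega^{(r)}$ is exceptional. Hence $E$ is a minimiser of $M$.

**Step 3.** Let $\pi_\eta:\tilde E_\eta\to F_{\omega^{(r)}}$ be $\eta^{-3}$ times the $r$-th new coordinate. It is a morphism that restricts to evaluation on $N$. If $\|\pi_\eta\|$ were unbounded, a limit of $\pi_\eta/\|\pi_\eta\|$ would be a non-zero morphism $\tilde E\to F_{\omega^{(r)}}$ vanishing on $N$. That would make $\omega^{(r)}$ exceptional. So $\pi_\eta$ is bounded, and any limit is the required extension. ∎

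### C.3 Proof of Proposition C.1

There are finitely many types, so fix one, and consider blocks on which it evaluates injectively. Grassmannians are complete. Hence the existence of a subrepresentation with $g\le t$ is a Zariski closed condition on the block, and so is the existence of a non-zero isotropic one. By irreducibility, it suffices to find one block satisfying (S1).

Starting from a block in $\mathcal F_m$, the enlarged blocks of Lemma C.4 can be taken in $\mathcal F_{m+\ell}$. Indeed, a correction of size $O(\eta^6)$ to the old $\gamma$'s restores (2).

**Step 1: reaching $\mu=0$.** Let $\mu_m$ be the generic value of $\mu$ on $\mathcal F_m$, which is also its largest value. Suppose $m\ge16$ and $\mu_m<0$. Take a generic block. By Lemma C.3, choose a proper non-exceptional $\omega$ to which $E^{\min}$ does not extend. Then no minimiser extends to $\omega$.

Add the neuron $\eta^2\omega$. If $\mu(M_\eta)\le\mu_m$, the smallest minimiser of $M_\eta$ is non-zero and isotropic. Lemma C.4 excludes this for small $\eta$. Hence $\mu_{m+1}>\mu_m$. Since $\mu_{16}\ge-24$, we have $\mu_m=0$ for some $16\le m\le40$.

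**Step 2: reaching (S1).** Take a generic block of that size $m$. Its minimal non-zero minimisers are simple and fall into finitely many isomorphism classes $\Sigma$. For each class, $\operatorname{Hom}(\Sigma,M)\otimes\Sigma$ embeds in $M$, so $\dim\operatorname{Hom}(\Sigma,M)\le m$.

The condition $\iota^*o_\omega=0$ defines a linear subspace of $\operatorname{Hom}(\Sigma,M)$. By Lemma C.3, any given $\iota\ne0$ lies outside this subspace for generic $\omega$. We may therefore choose points $\omega^{(r)}$ as in Lemma C.4 one at a time, so that for every $\Sigma$ the intersection of the subspaces loses a dimension at each step until it is zero.

After any number $\ell\ge m$ of steps, no non-zero minimiser extends to all the chosen points. By Lemma C.4, $M_\eta$ satisfies (S1) for small $\eta$. This covers every size $m+\ell\ge80$. Lemma C.2 supplies the other properties.

**Step 3: aligned blocks.** The four neurons
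$$(X,Y)=(1,1),\ (\mathrm i,-\mathrm i),\ (\mathrm i,1),\ (-1,-\mathrm i),\qquad t=\tfrac1{8p},$$
satisfy (3). On them, the monomials of each $N_i^0$ form a Hermitian-orthogonal basis of $\mathbb C^4$. Hence $M=0$ for the type $N^0$.

Choose $m-4\ge14$ further neurons with generic phases. Give them non-zero coefficients $t_r$ for which all thirteen sums in (3) vanish. This is possible because the characters are independent on any thirteen of these neurons.

Adding the neurons $\eta^2\omega^{(r)}$ gives a block in $\mathcal G_m$, up to the rescaling of neurons, which does not affect (S1). By Lemma C.4, it satisfies (S1) for small $\eta$. For the type $N^0$, (S1) implies (S2), since an offending vector would span an isotropic subrepresentation with $g=-1$.

Finally, the eight monomials of each $\hat N_i$ are distinct characters, up to the common factor $t$. So generic phases and non-zero $t_j$ give non-degeneracy and separation. ∎

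## Appendix D. The Threshold of a Tripartite System

**Proposition D.1.** *Fix a separated block of size $m$. For each $i$, take $q_i\ge33m$ variable rows of mode $i$, with $|q_i-q_l|\le4$. Let each row range over a subspace $N_i^\perp\subseteq\mathbb C^m$, where $N_i$ may depend on the row. Assume that choosing one row of each mode always gives a type for which the block is stable.*

*Let $Q$ consist of the quadrics $\langle e,\omega_h^\pm e'\rangle$, for all rows $e,e'$ of distinct modes $i,l$. If $D$ is the total dimension of the row spaces, then $\operatorname{lct}(Q)\ge D/2$.*

*Proof.* Let $|y|$ be the largest norm of a row of $y$. It suffices to show that
$$\operatorname{vol}\{y:\ R/2<|y|\le R,\ |Q(y)|\le1\}\le R^{o(1)}\qquad(R\to\infty).\tag{7}$$
Indeed, summing over dyadic $R$ and rescaling by $\sqrt\varepsilon$ gives $\operatorname{vol}\{|y|\le1,\ |Q|\le\varepsilon\}\le\varepsilon^{D-o(1)}$. Then $|Q|^{-2c}$ is locally integrable for $c<D/2$. Below, constants may depend on everything except $R$.

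**Step 1: one pencil.** Let $\Delta^\pm$ be the diagonal matrix of $\omega_h^\pm$. We claim that
$$\operatorname{vol}\{(A,B)\in(\mathbb C^{m\times m})^2:\ \|A\|,\|B\|\le CR,\ \|A\Delta^\pm B^\top\|\le C\}\le R^{o(1)}.\tag{8}$$
Using Frobenius norms, the volume is at most a constant times
$$\int\exp\Big(-\frac{\|A\|^2+\|B\|^2}{R^2}-\|A\Delta^+B^\top\|^2-\|A\Delta^-B^\top\|^2\Big)\,dA\,dB.$$
Let $G^\pm$ be independent standard complex Gaussian matrices, and put $G_j=\Delta^+_{jj}G^++\Delta^-_{jj}G^-$. Apply $e^{-|z|^2}=\mathbb E\,e^{2\mathrm i\operatorname{Re}(Gz)}$ entrywise, and integrate over the columns of $B$ and then of $A$. For any $0<c<1$, the integral equals
$$\pi^{2m^2}\,\mathbb E\prod_j\det(R^{-4}I+G_jG_j^*)^{-1}\ \le\ C\,R^{4m^2(1-c)}\ \mathbb E\prod_j|\det G_j|^{-2c}.$$
It remains to show that the last expectation is finite.

Use the generalised Schur form $(G^+,G^-)=(USV,UTV)$, with $U,V$ unitary and $S,T$ upper triangular. Let $z_r=(s_r,t_r)$ be the diagonal pairs. For $r<r'$, the $(r',r)$ entry of the differential is
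$$(s_r\,dU_{r'r}+s_{r'}\,dV_{r'r},\ \ t_r\,dU_{r'r}+t_{r'}\,dV_{r'r}),$$
plus terms in entries of $dU,dV$ further below the diagonal. The real Jacobian is therefore proportional to
$$\prod_{r<r'}|s_rt_{r'}-s_{r'}t_r|^2\le\prod_r|z_r|^{2(m-1)}.$$
So the expectation is at most a constant times the $m$-th power of
$$\int_{\mathbb C^2}|z|^{2(m-1)}e^{-|z|^2}\prod_j|\Delta_{jj}^+s+\Delta_{jj}^-t|^{-2c}\,dz,\qquad z=(s,t).$$
The radial integral converges because $2(m-1)-2cm+3>-1$. The angular integral converges because $c<1$ and, by separation, the $m$ lines are distinct. This proves (8).

**Step 2: $m$ rows of each mode.** Call a choice of $m$ rows of each mode a *core*. First let these rows range over all of $\mathbb C^m$. The Loomis–Whitney inequality bounds the volume of a set of triples by the square root of the product of the volumes of its three pair projections. By (8), the cores of norm at most $CR$ whose mutual quadrics are at most $C$ have volume at most $R^{o(1)}$.

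The actual cores lie in a subspace of complex codimension at most $24m$. Moving a distance $1/R$ off this subspace changes the quadrics by $O(1)$. Hence the corresponding volume inside the subspace is at most
$$R^{48m+o(1)}.\tag{9}$$

**Step 3: the gain from stability.** Fix a type $N$ for which the block is stable. Let $\mathcal E_1,\mathcal E_2,\mathcal E_3\subset\mathbb C^m$ be centred Hermitian ellipsoids such that:

- (a) all semi-axes lie in $[1/R,CR]$;
- (b) $|\langle e,\omega_h^\pm e'\rangle|\le C$ on $\mathcal E_i\times\mathcal E_l$;
- (c) some $\mathcal E_i$ contains a vector of $(N_i^0)^\perp$ of norm at least $R/C$.

We claim that, uniformly over such ellipsoids,
$$\prod_i\operatorname{vol}(\mathcal E_i\cap M_i)\le R^{-2+o(1)}.\tag{10}$$

Take any sequence with $R\to\infty$. After passing to a subsequence, the orthonormal axes of each $\mathcal E_i$ converge, and their lengths are $R^{\ell_{ir}+o(1)}$ with $\ell_{ir}\in[-1,1]$. Let $W_i(t)$ be the span of the limiting axes with $\ell_{ir}>t$. By (b), the forms $\langle e,\omega_h^\pm e'\rangle$ vanish on $W_i(t)\times W_l(-t)$. For $0<t<1$, the spaces
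$$E(t)_i=M_i\cap W_i(t),\qquad E(t)_{i^*}=\text{the annihilator of }M_i\cap W_i(-t)\text{ in }M_i^*$$
therefore form an isotropic subrepresentation of $M$.

This subrepresentation is non-zero. By (a) and (c), for some $i$ there is a unit vector $e\in(N_i^0)^\perp\cap W_i(t)$. If $E(t)=0$, then $M_l\subseteq W_l(-t)$ for every $l$. This gives $\omega_h^\pm e\in M_l^\perp=N_l$ for $l\neq i$, contrary to (S2). So (S1) gives $g(E(t))\ge1$.

Write an orthonormal basis of $M_i$ in the coordinates of the axes. By the Cauchy–Binet formula,
$$\operatorname{vol}(\mathcal E_i\cap M_i)\le R^{2\sum_{r\in J_i}\ell_{ir}+o(1)}$$
for any set $J_i$ of coordinates whose limiting maximal minor is non-zero. Choose $J_i$ greedily, starting from the shortest axis. Then $\#\{r\in J_i:\ell_{ir}>t\}=\dim(M_i\cap W_i(t))$ for every $t$. Consequently
$$\sum_i\sum_{r\in J_i}\ell_{ir}=-\int_0^1g(E(t))\,dt\le-1,$$
which proves (10).

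**Step 4: conclusion.** Take $y$ in the set (7). Among its rows of mode $i$ and the vectors $\delta_j/R$, choose $m$ vectors whose determinant has the largest modulus. By Cramer's rule, every row of mode $i$ is a combination of them with coefficients of modulus at most one. Enlarge the chosen rows to a core. There are finitely many choices of core, so we may fix one.

Let $\mathcal E_i$ be the image of the unit ball under the $m\times2m$ matrix whose columns are the core rows of mode $i$ and the $\delta_j/R$. These ellipsoids depend only on the core. They satisfy (a)–(c), and every row of mode $i$ lies in $C\mathcal E_i$.

Group the rows outside the core into at least $32m$ triples, each with one row of every mode, leaving at most eight rows over. Given the core, each triple ranges over a volume at most $R^{-2+o(1)}$ by (10). Each leftover row ranges over a volume $O(R^{2m})$. Together with (9), the total is at most
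$$R^{48m-64m+16m+o(1)}=R^{o(1)}.$$
This is (7). ∎

## Appendix E. Separating the Frequencies

Each quadric (5) mixes up to three blocks. We now choose weights that turn these quadrics into tripartite systems in disjoint variables.

Let $\mathcal K=\{0,\dots,(p-1)/2\}$, and let $\operatorname{wt}:\mathcal K^2\to\mathbb R$. In a three-element set $\{k,x,y\}$, the *score* of $k$ is $\operatorname{wt}(k,x)+\operatorname{wt}(k,y)$. We say that $k$ *wins* if its score is strictly the largest of the three.

**Lemma E.1.** *If $|\mathcal K|\ge105$, there is a function $\operatorname{wt}$ with the following property. For every $k$, the set $\mathcal K\setminus\{k\}$ can be partitioned into groups, each divided into three parts, such that:*

- *the parts of a group differ in size by at most one, and each has at least $\lfloor|\mathcal K|/105\rfloor$ elements;*
- *$k$ wins $\{k,x,y\}$ whenever $x$ and $y$ lie in different parts of one group.*

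*Proof.* Define $\psi:\mathbb Z_7\to\mathbb R$ by $(\psi(0),\dots,\psi(6))=(0,3,4,6,10,7,1)$. For sufficiently small $\varepsilon>0$, put
$$\operatorname{wt}(k,x)=\psi(x-k)+\varepsilon\,\mathbf 1[x\not\equiv k\bmod35]+\varepsilon^2(-1)^xk\,\mathbf 1[x\equiv k+1\bmod7].$$
At $\varepsilon=0$ we have the following scores.

| $(x-k,\ y-k)\bmod7$ | score of $k$ | score of $x$ | score of $y$ |
|---|---|---|---|
| $(1,1)$ | 6 | 1 | 1 |
| $(2,2)$ | 8 | 7 | 7 |
| $(3,3)$ | 12 | 10 | 10 |
| $(4,5)$ | 17 | 9 | 5 |
| $(4,6)$ | 11 | 10 | 10 |
| $(5,6)$ | 8 | 7 | 4 |

So $k$ wins in all these cases. Form the groups as follows.

1. The classes $k+4,k+5,k+6$ modulo $7$ are the three parts of one group.
2. Each of the classes $k+2$ and $k+3$ modulo $7$ is a group, divided evenly.
3. The class of $k$ modulo $7$ contains four classes modulo $35$ other than that of $k$. Each is a group, divided evenly. The scores there are $2\varepsilon,\varepsilon,\varepsilon$.
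4. The last two groups are
$$\{x\equiv k\bmod35,\ x<k\}\cup\{y\equiv k+1\bmod7,\ y\text{ even}\},$$
$$\{x\equiv k\bmod35,\ x>k\}\cup\{y\equiv k+1\bmod7,\ y\text{ odd}\}.$$

In each union in item 4, the first set has at most $|\mathcal K|/35$ elements. The second has at least $|\mathcal K|/14-1\ge2|\mathcal K|/35$. So the union can be divided evenly with the first set inside a single part.

Pairs from the second set are covered by the table. For $x$ in the first set and $y$ in the second, the scores of $k$ and $x$ are close to $3$, and that of $y$ is close to $2$. The score of $k$ exceeds that of $x$ by $\varepsilon^2(-1)^y(k-x)>0$.

Every group has at least $\lfloor|\mathcal K|/35\rfloor$ elements, which gives the size bound. ∎

**Proof of Theorem 4.2(2).** By Proposition C.1, almost every Fourier solution has all its blocks non-degenerate, separated and stable for every type. By Proposition 4.1 and Appendix B, it remains to prove
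$$\operatorname{lct}\mathfrak q\ge|\mathsf R_1|+H/2.$$

Give every entry of the row $u_i^k(x)$ the weight $\operatorname{wt}(k,|x|)$. Perturb these weights so that distinct rows have distinct weights and all strict comparisons of scores persist. By (L4), we may replace the generators of $\mathfrak q$ by their highest-weight parts.

Each linear generator becomes a single elementary form, because the terms of (4) involve different rows. These forms are distinct, hence independent, and they include all those with $\nu\in N_i^0$. They therefore confine each row of mode $i$ to a space $N_i^\perp$, where $N_i$ is spanned by monomials and $N_i^0\subseteq N_i\subseteq\hat N_i$. The dimensions of these spaces sum to $H$.

Fix a block $k$. Take a group from Lemma E.1 and one of the three cyclic rotations $(P_1,P_2,P_3)$ of its parts. Collect the rows $u_i^k(x)$ with $|x|\in P_i$, for $i=1,2,3$. As the group and the rotation vary, these collections partition the rows of the block.

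A collection has between $2|P_i|-2$ and $2|P_i|$ rows of mode $i$, since only the frequency $0$ contributes fewer than two. The three counts thus differ by at most four. Each is at least $p/105-4\ge33m_k$.

Take two rows $e,e'$ of distinct modes in one collection. For either sign, $\langle e,\omega_h^\pm e'\rangle$ is a term of a quadric (5), namely the one whose remaining index is $\pm k$. The weights of the terms of that quadric are the scores of the corresponding frequencies. Since $k$ wins, this term is its highest-weight part.

The degenerate ideal therefore contains the $|\mathsf R_1|$ independent linear forms and, for each collection, the system of Proposition D.1. Different collections have disjoint variables. By (L2), (L3) and Proposition D.1, its threshold is at least $|\mathsf R_1|+H/2$. ∎

**Proof of Theorem 4.2(3).** The upper bound follows from part 1 and Proposition C.1. For the lower bound, first discard the $2(p-1)(p-4)$ linear generators that come from $A_{xz}$ and $B_{yz}$. Then repeat the argument above. Only the type $N^0$ occurs, and generic aligned blocks are stable for it.

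Each discarded form removes one linear generator and adds one dimension to the row spaces. It thus lowers the bound on $\operatorname{lct}\mathfrak q$ by $\frac12$, and the bound on $\lambda$ by $\frac14$. The total loss is $\frac12(p-1)(p-4)$. ∎

## Appendix F. Proof of Proposition 5.2

The reduction to the origin in Step 1 is a complex analogue of an argument of Aoyagi. Step 2 uses the Erdős–Turán Sidon set, together with quadratic weights of the kind used by Strassen for tensor degenerations and by Draisma for secant dimensions.

**Step 1.** Let $\theta^*$ be a zero of $\mathcal L$. By homogeneity, the threshold at $\theta=0$ of $\Phi(t\theta^*+\theta)-\Phi(t\theta^*)$ is the same for all $t\ne0$. By (L4), it is at least the threshold of $\Phi$ at the origin.

**Step 2.** We show that the latter is at least $D=pd(d+1)/2$. The coordinates of $\Phi$ are $\sum_jv_{cj}w_{aj}w_{bj}$, for $1\le c\le p$ and $1\le a\le b\le d$. Choose an odd prime $q\in[d,2d+1]$, and put $A(a)=(a,\ a^2\bmod q)\in\mathbb Z^2$. Give the coordinate $(a,b,c)$ the label
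$$\ell=A(a)+A(b)+(0,c).$$
There are at most $2d(4d+p)$ labels.

Two distinct coordinates with the same label have the same sum $a+b$, and hence disjoint sets $\{a,b\}$. They also have different $c$, because $a+b$ and $a^2+b^2$ determine $\{a,b\}$ modulo $q$.

Assign two neurons to each label and set the others to zero. If neuron $j$ has label $\ell_j$, give $w_{aj}$ the weight $2\ell_j\cdot A(a)$ and $v_{cj}$ the weight $2\ell_j\cdot(0,c)-|\ell_j|^2$. Its term in a coordinate with label $\ell$ then has weight $|\ell|^2-|\ell-\ell_j|^2$. The highest-weight part is therefore
$$v_{cj}w_{aj}w_{bj}+v_{cj'}w_{aj'}w_{bj'},$$
where $j,j'$ are the two neurons with label $\ell$.

These $D$ polynomials have disjoint variables. Each restricts to a product of three independent linear forms: set $v_{cj'}=0$ if $a\ne b$, and $v_{cj'}=-v_{cj}$ if $a=b$. So each has threshold one, and (L2)–(L4) give the claim.

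**Step 3.** Let $r=\operatorname{rank}\Pi$. The ideal of $\Phi-\Phi(\theta^*)$ is $\mathfrak a+\mathfrak b$, where $\mathfrak a$ is the residual ideal of $\mathcal L$ and $\mathfrak b$ has $D-r$ generators. By (L2) and (L3), $\operatorname{lct}\mathfrak a\ge r$. Hence $\lambda\ge r/2$ by (L1).

If the $w_jw_j^\top$ span $\operatorname{Sym}^2\mathbb R^d$, then $\Phi$ is linear and surjective in the $v_j$. Every $T$ is then realised with these $w_j$. At any such zero the residual map has constant rank $r$, so $\lambda=r/2$. ∎
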